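\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{\mu_{\mathrm{HS}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A bound on effective moduli in terms of the number of holes,\\
with applications to the optimization of auxetic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic elastic plane is perforated periodically by $N$ holes per cell, of arbitrary shapes and on an arbitrary lattice. A lower bound is proven for its effective bulk modulus in terms of $N$ and of its effective shear modulus. The bound is exponential, and the constant in the exponent is optimal. It is then applied to microstructures whose Poisson ratio is at most $-1+\epsi$ in every direction. The least possible increase of shear compliance is shown to be of the exact order $N^{-1}\log(1/\epsi)$, uniformly for $1\le N\le\epsi^{-1/30}$. Thus, when the topology is fixed, the shear modulus must collapse as the Poisson ratio tends to $-1$. For one hole per cell the problem is solved to leading order: the best shear modulus is asymptotic to $\pi E/(4\sqrt3\log(1/\epsi))$, where $E$ is the Young modulus of the solid, and it is approached by a six-armed slit on the hexagonal lattice. Finally, to retain any prescribed shear modulus below the Hashin--Shtrikman bound, a number of holes of order $\log(1/\epsi)$ is necessary and sufficient.
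\end{abstract}

Keywords: auxetic materials, homogenization, porous materials, optimization of microstructures, Hashin--Shtrikman bounds, extremal length

\section{Introduction}

We determine how much shear stiffness a perforated plane must give up in order to have a Poisson ratio close to $-1$ in all directions, when the number of holes per cell is limited.

The question comes from Barbarosie, Lopes and Toader \cite{BLT}. They minimized the largest directional Poisson ratio by moving the boundaries of one or two holes per cell, and noticed that the optimization drives the structure towards being cut. It is now known that, with unrestricted topology, the bulk modulus can be brought to zero at an arbitrarily small cost in shear modulus \cite{Bog}. We show that this is impossible with a bounded number of holes, and we find the law that links the two situations.

Section~\ref{sec:bound} contains the general bound (Theorem~\ref{th:main}). With $N$ holes per cell, the effective bulk and shear moduli satisfy
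\[
\kappa^H\ \ge\ \frac{c\,E}{\bigl[N(2+E/\mu^H)\bigr]^{21}}\,
\exp\Bigl(-\frac{\pi N}{4\sqrt3}\Bigl(\frac E{\mu^H}-\frac E{\HS}\Bigr)\Bigr),
\]
where $\HS$ is the Hashin--Shtrikman upper bound and $c>0$ is an absolute constant. Nothing is assumed about the sizes of the holes, their mutual distances or the symmetry of the pattern.

Section~\ref{sec:aux} applies the bound to auxetic materials and matches it by explicit microstructures. Among patterns with at most $N$ holes and Poisson ratios at most $-1+\epsi$, the best shear modulus obeys
\[
\frac E{\mu^H}-\frac E\mu\ \asymp\ \frac{\log(1/\epsi)}N\qquad(1\le N\le\epsi^{-1/30}),
\]
where $\mu$ is the shear modulus of the solid. For $N=1$ the ratio of the two sides tends to $4\sqrt3/\pi$ (Theorem~\ref{th:law}). A constraint on the amount of material is treated in Theorem~\ref{th:count}.

Section~\ref{sec:concl} lists what remains open.

\section{The bound on the bulk modulus}
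\label{sec:bound}

The idea of this Section is the following. A pattern which is stiff in shear is a good conductor. With only $N$ holes, a current flowing along a lattice direction splits into at most $N$ streams, so one of them has a small resistance. A strip of small resistance can carry a uniaxial load, because to give way it would need two thin necks, and each neck has a resistance logarithmic in its width.

We identify $\RR^2$ with $\CC$, write $z=x+iy$, and use $\partial_z=\frac12(\partial_x-i\partial_y)$. Matrices carry the Euclidean norm, $\nabla^2$ is the Hessian, and $\xi^\perp$ is $\xi$ turned through a right angle. For a symmetric matrix $A$ we put $q_A(z)=\frac12Az\cdot z$. A \emph{unit shear} is a symmetric matrix with eigenvalues $\pm1$. The unit shears $S_1,S_2$ are defined by $q_{S_1}+iq_{S_2}=z^2/2$. The letters $c,C$ denote positive constants, which are absolute unless otherwise stated. Some classical results are gathered in Appendices~\ref{app:classical} and~\ref{app:lam}.

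\subsection{The cellular problem in terms of Airy functions}

\begin{definition}
A \emph{microstructure with $N$ holes}, $N\ge1$, consists of a lattice $\Lambda\subset\RR^2$ and $N$ closed Jordan domains with smooth boundaries, all of whose $\Lambda$-translates are pairwise disjoint. These translates are the \emph{holes}. Their complement $\Omega$ is open and connected. We denote by $Y$ a periodicity cell and by $\theta=|Y\cap\Omega|/|Y|$ the solid fraction.
\end{definition}

The set $\Omega$ is filled with an isotropic, linearly elastic solid with planar bulk and shear moduli $\kappa,\mu>0$. Its Young modulus is given by $4/E=1/\kappa+1/\mu$. Its compliance tensor $\mathbf D$ satisfies
$\langle\mathbf D\sigma,\sigma\rangle=(\tr\sigma)^2/E-\det\sigma/\mu$.
The homogenized compliance $\langle\mathbf D^H\bar\sigma,\bar\sigma\rangle$ is the least mean value of this quantity over the periodic, symmetric, divergence-free fields which have mean $\bar\sigma$ and vanish in the holes.

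These fields are exactly the cofactor matrices of $\nabla^2\varphi$, where, with $A=\operatorname{cof}\bar\sigma$,
\[
\varphi-q_A\in H^2_{\rm per},\qquad \varphi\ \text{is affine on each hole.}
\]
We call such a function $\varphi$ \emph{admissible for $A$}, and define a non-negative quadratic form by
\[
Q(A)=\min\Bigl\{\frac1{|Y|}\int_Y|\nabla^2\varphi-A|^2:\ \varphi\text{ admissible for }A\Bigr\}.
\]
The Hessian determinant of a periodic function has mean zero. Therefore
$\langle\mathbf D^H\bar\sigma,\bar\sigma\rangle=\langle\mathbf D\bar\sigma,\bar\sigma\rangle+Q(A)/E$,
a known form of the invariance in \cite{CLM}.

The tensor $\mathbf D^H$ may be anisotropic. We define $1/\kappa^H=\langle\mathbf D^HI,I\rangle$, and we define $1/\mu^H$ as the average of $\langle\mathbf D^HS,S\rangle$ over the unit shears. In the isotropic case these are the usual moduli. In all cases
\begin{equation}\label{eq:moduli}
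\frac E{\kappa^H}=\frac E\kappa+Q(I),\qquad
\frac E{\mu^H}=\frac E\mu+\frac{Q(S_1)+Q(S_2)}2 .
\end{equation}
The planar Hashin--Shtrikman bound \cite{Has} is $\mu^H\le\HS(\theta)$, where
\[
\frac E{\HS(\theta)}=\frac E\mu+\frac{8(1-\theta)}\theta .
\]

\subsection{The main inequality}

\begin{theorem}\label{th:main}
For a microstructure with $N$ holes, set
\[
\Delta=\frac E{\mu^H}-\frac E{\HS(\theta)},\qquad M=N\Bigl(2+\frac E{\mu^H}\Bigr).
\]
Then
\begin{equation}\label{eq:main}
\frac E{\kappa^H}\ \le\ C\,M^{21}\exp\Bigl(\frac{\pi}{4\sqrt3}\,N\Delta\Bigr).
\end{equation}
\end{theorem}

The power $21$ has not been optimized. The constant $\pi/(4\sqrt3)$ cannot be lowered, whatever power of $M$ is allowed; this follows from Proposition~\ref{prop:one}.

\begin{remark}
The classical lower bounds on effective moduli reduce to zero when one phase is void. By Bogdan's description of the closure of all solid--void composites \cite[Theorem~8]{Bog}, which completes the work of Milton, Briane and Harutyunyan \cite{MBH}, no positive lower bound on $\kappa^H$ holds in that closure in terms of $\mu^H$ and $\theta$ alone. A bound on the number of holes is known to give compactness in planar shape optimization, see \v Sver\'ak \cite{Sve} and, for elasticity, Chambolle \cite{Cha}. Those results are qualitative, and we know of no earlier inequality of the type \eqref{eq:main}.
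\end{remark}

Three auxiliary results precede the proof. In the rest of this Section we rescale so that $|Y|=1$.

Let $V$ minimize $\int_Y|\nabla V|^2$ among the complex functions which are constant on each hole and satisfy $V-z\in H^1_{\rm per}$. For $\xi\in\RR^2$, the real function $\xi\cdot V$ is harmonic in $\Omega$, is smooth up to the boundary, and has zero flux through the boundary of each hole.

\begin{lemma}\label{lem:cond}
One has
\begin{equation}\label{eq:cond}
8\int_{Y\cap\Omega}\Bigl|V_z-\frac1\theta\Bigr|^2\le\Delta,
\qquad \frac2\theta\le\int_Y|\nabla V|^2\le\frac MN .
\end{equation}
Moreover $\det\nabla V>0$, and hence $|\nabla V|\le2|V_z|$, throughout $\Omega$.
\end{lemma}

\begin{proof}
Let $\varphi_1,\varphi_2$ be the minimizers for $S_1,S_2$, and write $\varphi_1+i\varphi_2=z^2/2+P$ with $P$ periodic. The function $z+P_z$ is constant on each hole, so it competes with $V$. By Parseval's identity,
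\[
\frac{Q(S_1)+Q(S_2)}2=2\int_Y|\nabla P_z|^2\ \ge\ 2\int_Y|\nabla(V-z)|^2=8\int_Y|V_z-1|^2 .
\]
Since $V_z$ has mean $1$ and vanishes in the holes,
\[
\int_Y|V_z-1|^2=\frac{1-\theta}\theta+\int_{Y\cap\Omega}\Bigl|V_z-\frac1\theta\Bigr|^2 .
\]
Together with $\int_Y|\nabla V|^2=2+\int_Y|\nabla(V-z)|^2$, this gives \eqref{eq:cond}.

Let $\xi\ne0$ and $v=\xi\cdot V$. The holomorphic differential $2i\,v_z\,dz$ on $\Omega/\Lambda$ is not identically zero. Its imaginary part is $dv$, so it is real along the boundary. It extends by reflection to the double of $\Omega/\Lambda$, a compact surface of genus $N+1$, where it has $2N$ zeros. On each of the $N$ boundary curves, the normal derivative of $v$ has mean zero and so vanishes at least twice. This accounts for all the zeros, and $\nabla v\ne0$ in $\Omega$.

Thus $\det\nabla V$ does not vanish in the connected set $\Omega$. It is positive there because its integral over $Y$ is $1$. Finally, $\det\nabla V=|V_z|^2-|V_{\bar z}|^2$ and $|\nabla V|^2=2|V_z|^2+2|V_{\bar z}|^2$.
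\end{proof}

\begin{remark}
The first part of Lemma~\ref{lem:cond} is a cross-property inequality of the kind found by Gibiansky and Torquato \cite{GT}; we need the version with the explicit remainder. The second part is the analogue, for perfectly conducting inclusions, of the positivity of the Jacobian proven by Alessandrini and Nesi \cite{AN}.
\end{remark}

Let $\Sigma=\{\zeta\in\CC:0<\im\zeta<1\}$.

\begin{lemma}\label{lem:streams}
Let $\ell\in\Lambda$ be primitive and let $v=\ell^\perp\cdot V$. There are at most $N$ numbers $t_j>0$ with sum $1$, numbers $0<\lambda_j\le M|\ell|^2/t_j$, and injective holomorphic maps $f_j:\Sigma\to\Omega$ such that
\[
f_j(\zeta+\lambda_j)=f_j(\zeta)\pm\ell,\qquad v(f_j(\zeta))=t_j\im\zeta+\text{const}.
\]
The induced maps $\Sigma/\lambda_j\ZZ\to\RR^2/\Lambda$ are injective and have disjoint images.
\end{lemma}

\begin{proof}
Since $\ell^\perp\cdot\Lambda=\ZZ$, the function $v$ induces a continuous map of the torus onto $\RR/\ZZ$. Its values on the holes cut this circle into at most $N$ open arcs, whose lengths we call $t_j$. By Lemma~\ref{lem:cond}, the map is a proper submersion over each arc. Choose one component of the preimage of each arc. It is a ring in $\Omega/\Lambda$, fibred by simple closed level curves.

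The flux of $\nabla v$ through a level curve is not zero, whereas the flux through a contractible curve is zero. So the level curves are not contractible. Their class is primitive and orthogonal to $\ell^\perp$, hence equal to $\pm\ell$. Two such curves bound an annulus on the torus, so the absolute value $\rho$ of the flux is the same for all of them. The coarea formula gives
\[
\rho=\sum_j\rho\,t_j\le\int_Y|\nabla v|^2\le M|\ell|^2 .
\]

Lift the $j$-th ring to a strip in the plane, and take there a holomorphic function with imaginary part $v/t_j$. Its real part is strictly monotone along each level line and changes by $\lambda_j=\rho/t_j$ over a period. After adding a constant, this function is a bijection onto $\Sigma$. We let $f_j$ be its inverse.
\end{proof}

The next lemma is the core of the argument. It uses the length--area method \cite{Ahl} around two points at once.

\begin{lemma}\label{lem:strip}
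Let $f:\Sigma\to\CC$ be injective and holomorphic, with $f(\zeta+\lambda)=f(\zeta)+1$ for some $\lambda\ge1$. Let $0<\tau\le1$, and let $m$ be the area of $\{|f'|\le\tau\}$ in $\Sigma/\lambda\ZZ$. Then there is a smooth function $\varphi$ on $\RR^2$, of period $1$ in $x$, such that $\nabla^2\varphi$ is supported in $f(\Sigma)$, $\varphi=0$ for large negative $y$, $\varphi=y+\text{const}$ for large positive $y$, and
\[
\int_{(0,1)\times\RR}|\nabla^2\varphi|^2\le C\lambda^3\tau^{-2}e^{\pi m/2}.
\]
\end{lemma}

\begin{proof}
Put $\gamma(s)=f(s+i/2)$ and $w(s)=|f'(s+i/2)|$. The map $\Sigma/\lambda\ZZ\to\CC/\ZZ$ induced by $f$ is injective. So the image of the open disc of radius $1/2$ about $s+i/2$ contains no two points differing by $1$. By Theorem~\ref{th:koebe} it contains a disc of radius $w(s)/8$, whence $w\le4$.

Let $s_0$ minimize $w$, and put
\[
p=\gamma(s_0),\qquad d(s)=\operatorname{dist}(\gamma(s),p+\ZZ)\le4\lambda,\qquad X=\max_s\frac{d(s)}{w(s)} .
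\]
Fix a smooth function $\chi$ equal to $0$ on $(0,1/4]$ and to $1$ on $[3/4,1)$. The curve $\gamma$ separates the plane into a lower and an upper part. Let $\tilde\chi=\chi(\im f^{-1})$ in $f(\Sigma)$, extended by $0$ to the rest of the lower part and by $1$ to the rest of the upper part. Set
\[
\varphi=\tilde\chi\,(y-\im p).
\]
For $1/4\le t\le3/4$, Theorem~\ref{th:koebe} gives $c\,w(s)\le|f'|\le Cw(s)$ and $|f''|\le Cw(s)$ at $s+it$. At the point $f(s+it)$ we therefore have
\[
|\nabla\tilde\chi|\le C/w(s),\qquad|\nabla^2\tilde\chi|\le C/w(s)^2,\qquad|y-\im p|\le d(s)+Cw(s).
\]
A change of variables yields
\begin{equation}\label{eq:beam}
\int_{(0,1)\times\RR}|\nabla^2\varphi|^2\le C\lambda(1+X)^2 .
\end{equation}

It remains to estimate $X$. Let the maximum be attained at $s_1$, and put
\[
R=\frac{\tau\,d(s_1)}{8\lambda},\qquad H=\log\frac R{w(s_1)}=\log\frac{\tau X}{8\lambda}.
\]
We claim that $H\le\pi m/4+C$; we may assume $H\ge2$. Since $R\le\tau/2$ and $R\le d(s_1)/2$, the open discs of radius $R$ about $\gamma(s_0)$ and $\gamma(s_1)$ are embedded and disjoint in $\CC/\ZZ$. Let $a$ be either centre. Let $B\subset\Sigma/\lambda\ZZ$ be the preimage of the annulus $w(s_1)<|z-a|<R$.

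For $0<t<1$, put $u=|2t-1|$. The line $\im\zeta=t$ is mapped to a non-contractible closed curve of $\CC/\ZZ$, which cannot stay in the disc. By Theorem~\ref{th:koebe}, and because $w(s_0)\le w(s_1)$, this curve passes within distance $w(s_1)(1-u)^{-2}$ of $a$. Its length inside the annulus, for the metric $|dz|/|z-a|$, is thus at least $2H+4\log(1-u)$. Integrating in $t$ and applying the Cauchy--Schwarz inequality, we get
\[
2H-4\le\int_B\frac{|f'|}{|f-a|}\le|B|^{1/2}(2\pi H)^{1/2}.
\]
Hence $|B|\ge(2H-8)/\pi$. The part of $B$ where $|f'|>\tau$ has area at most $\pi R^2/\tau^2<1$. Adding the contributions of the two centres gives $m\ge4H/\pi-C$, which is the claim.

Consequently $X\le C\lambda\tau^{-1}e^{\pi m/4}$, and \eqref{eq:beam} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Note that $M\ge2N\ge2$. We first relate $\Delta$ to the energy of $V$ on the set
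\[
Z=\{z\in Y\cap\Omega:\ |\nabla V|\ge M^2\}.
\]
On $Z$, Lemma~\ref{lem:cond} gives $2|V_z-1/\theta|\ge|\nabla V|-2/\theta\ge(1-1/M)|\nabla V|$. By \eqref{eq:cond}, it follows that $\Delta\ge2\int_Z|\nabla V|^2-4/N$. Thus
\begin{equation}\label{eq:Z}
N\int_Z|\nabla V|^2\le\min\Bigl\{\frac{N\Delta}2+2,\ M\Bigr\}.
\end{equation}

Next we choose a direction. The positive definite quadratic form
\[
\xi\longmapsto N\int_Z|\nabla(\xi^\perp\cdot V)|^2+|\xi|^2
\]
has trace $N\int_Z|\nabla V|^2+2$. Let $\ell\in\Lambda$ be the primitive vector provided for this form by Theorem~\ref{th:hermite}. Put $v=\ell^\perp\cdot V$ and $b=N\int_Z|\nabla v|^2$. Then \eqref{eq:Z} gives
\begin{equation}\label{eq:b}
b\le\frac{N\Delta}{2\sqrt3}+3,\qquad b+|\ell|^2\le2M .
\end{equation}

We now choose one of the strips of Lemma~\ref{lem:streams}. Let $\tau=1/(2M^5)$, and let $m_j$ be the area of $\{|f_j'|\le\tau|\ell|\}$ in $\Sigma/\lambda_j\ZZ$. Let $J$ be the set of indices with $t_j\ge M^{-2}$. For $j\in J$, the image of $\{|f_j'|\le\tau|\ell|\}$ lies in $Z$ modulo $\Lambda$, since there
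\[
|\nabla V|\ge\frac{|\nabla v|}{|\ell|}=\frac{t_j}{|\ell|\,|f_j'|}\ge\frac{t_j}{\tau|\ell|^2}\ge M^2 .
\]
Conformal invariance of the Dirichlet integral gives $N\sum_{j\in J}t_j^2m_j\le b$. On the other hand $N\sum_jt_j^2\ge1$, so that
\[
N\sum_{j\in J}t_j^2\ge1-N^2M^{-4}\ge1-M^{-2}.
\]
Hence some $j\in J$ satisfies
\begin{equation}\label{eq:good}
m_j\le\frac b{1-M^{-2}}\le b+2,\qquad\lambda_j\le M^3|\ell|^2\le2M^4 .
\end{equation}

We load this strip. Let $\mathbf n=\ell^\perp/|\ell|$, and suppose first that $\lambda_j\ge1$. Changing the sign of $\ell$ if necessary, apply Lemma~\ref{lem:strip} to $f_j/\ell$. The Hessian of $z\mapsto\varphi(z/\ell)$ is supported in $f_j(\Sigma)$, and its integral over one period is $\mathbf n\otimes\mathbf n$. Its translates by $\Lambda/\ZZ\ell$ have disjoint supports. Their sum is a periodic Hessian field with mean $\mathbf n\otimes\mathbf n$ which vanishes in the holes. So it comes from an admissible function, and \eqref{eq:good} gives
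\[
Q(\mathbf n\otimes\mathbf n)\le C|\ell|^{-2}\lambda_j^3\tau^{-2}e^{\pi m_j/2}\le CM^{21}e^{\pi b/2}.
\]

If $\lambda_j<1$, take $k=\lfloor1/\lambda_j\rfloor$ disjoint horizontal substrips of $\Sigma$ of height $\lambda_j$. After rescaling, Lemma~\ref{lem:strip} applies to each of them with $\lambda=\tau=1$ and $m\le1$. The $k$ resulting fields have disjoint supports, and their average gives
\[
Q(\mathbf n\otimes\mathbf n)\le C|\ell|^{-2}/k\le C|\ell|^{-2}\lambda_j\le CM^3 .
\]

Finally, $S=2\,\mathbf n\otimes\mathbf n-I$ is a unit shear, and $Q(S)\le Q(S_1)+Q(S_2)\le2M$. In both cases, therefore,
\[
Q(I)\le8Q(\mathbf n\otimes\mathbf n)+2Q(S)\le CM^{21}e^{\pi b/2}.
\]
Since $E/\kappa\le4$, the result follows from \eqref{eq:moduli} and \eqref{eq:b}.
\end{proof}

\begin{remark}\label{rem:square}
On the square lattice, a quadratic form takes at most half its trace at one of the two basis vectors. Using this in place of Theorem~\ref{th:hermite}, one obtains \eqref{eq:main} with the smaller constant $\pi/8$ in the exponent.
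\end{remark}

\section{Application of the bound to the optimization of auxetic materials}
\label{sec:aux}

We now impose a Poisson ratio close to $-1$ in every direction and ask for the largest shear modulus. The results are stated first. Their proofs combine Theorem~\ref{th:main} with two constructions.

\subsection{Poisson ratios and the optimal stiffness}

As in \cite{BLT}, the Poisson ratio in the direction of a unit vector $\mathrm v$ is
\[
\nu_{\mathrm v}=-\frac{\langle\mathbf D^H\sigma,\sigma^\perp\rangle}{\langle\mathbf D^H\sigma,\sigma\rangle},
\qquad\sigma=\mathrm v\otimes\mathrm v,\quad\sigma^\perp=I-\sigma,
\]
and the objective is $\nu^H=\max_{\mathrm v}\nu_{\mathrm v}$. Write $\sigma=(I+S)/2$ and average over $\mathrm v$ the inequality $-\langle\mathbf D^H\sigma,\sigma^\perp\rangle\le\nu^H\langle\mathbf D^H\sigma,\sigma\rangle$. This gives
\begin{equation}\label{eq:nu}
1+\nu^H\ge\frac{2\kappa^H}{\kappa^H+\mu^H},\qquad\text{with equality if $\mathbf D^H$ is isotropic.}
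\end{equation}

For $0<\epsi<1$ put $L=\log(1/\epsi)$. The least loss of stiffness is measured by
\[
\mathcal L(N,\epsi)=\inf\Bigl\{\frac E{\mu^H}-\frac E\mu:\ \text{at most $N$ holes},\ \nu^H\le-1+\epsi\Bigr\},
\]
where the lattice and the solid fraction are free.

\begin{theorem}\label{th:law}
There is $\epsi_0>0$, depending only on the solid, such that
\begin{equation}\label{eq:law}
\frac12\,\frac{\log(1/\epsi)}N\le\mathcal L(N,\epsi)\le C\,\frac{\log(1/\epsi)}N
\end{equation}
for $0<\epsi<\epsi_0$ and $1\le N\le\epsi^{-1/30}$. For one hole per cell,
\begin{equation}\label{eq:one}
\lim_{\epsi\to0}\frac{\mathcal L(1,\epsi)}{\log(1/\epsi)}=\frac{4\sqrt3}\pi .
\end{equation}
The upper bounds are realized by microstructures with isotropic $\mathbf D^H$.
\end{theorem}

\begin{theorem}\label{th:count}
Let $0<\theta_0\le1$ and $0<\mu_0<\HS(\theta_0)$. Let $N(\epsi)$ be the least number of holes of a microstructure with
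\[
\theta\le\theta_0,\qquad\mu^H\ge\mu_0,\qquad\nu^H\le-1+\epsi .
\]
Then
\[
\frac{4\sqrt3}\pi\Bigl(\frac E{\mu_0}-\frac E{\HS(\theta_0)}\Bigr)^{-1}
\le\liminf_{\epsi\to0}\frac{N(\epsi)}{\log(1/\epsi)}
\le\limsup_{\epsi\to0}\frac{N(\epsi)}{\log(1/\epsi)}<\infty .
\]
The same holds if $\mathbf D^H$ is required to be isotropic.
\end{theorem}

\begin{remark}
Composites with Poisson ratio near $-1$ go back to Milton \cite{Mil92}, who later asked how stiff in shear a porous one can be \cite{Mil21}. Chen \cite{Chen} improved on Milton's value $4\mu/5$ for an incompressible solid, using interfaces made of $n$ plates, with the estimate $\kappa^H=O(n^{-2})$. Bogdan \cite{Bog} showed that the supremum is $\mu$ and treated prescribed solid fractions; see also \cite{Disks}. So the existence of stiff auxetic materials is not new. The new content of Theorems~\ref{th:law} and~\ref{th:count} is the obstruction at finite $N$, together with constructions that meet it. At a prescribed shear modulus, $1+\nu^H$ can decay exponentially in $N$, and no faster.
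\end{remark}

\subsection{Holes obtained from stars}
\label{sec:stars}

Let $\ell_1,\ell_2,\ell_3$ be unit vectors with sum zero. They generate the hexagonal lattice $\Lambda$, with $|Y|=\sqrt3/2$. The translates of the segments $[0,\ell_i]$ will be called \emph{edges}. Let $\Gamma$ be the group generated by $\Lambda$ and by the rotation through $120^\circ$ about the origin. A $\Gamma$-invariant microstructure has an isotropic homogenized tensor.

A \emph{star} is a finite union of segments, its \emph{arms}, leaving a centre in distinct directions. The free ends of the arms are its \emph{tips}. We shall use $\Gamma$-invariant families of stars in which two stars meet only at common tips, and in which one star is centred at each lattice point.

Shortening every arm by a small length $\delta$ makes the stars disjoint. Our test functions for $S_1$ and $S_2$ will be affine in a neighbourhood of each shortened star. We then thicken the shortened stars into smooth holes, in a $\Gamma$-invariant way, so slightly that these two functions remain admissible. Sublevel sets of the exterior Green functions serve this purpose.

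Two observations will be used for both constructions. First, let $\varphi$ be admissible, let $u_T$ be the affine function with which it coincides on the hole obtained from a star $T$, and let $p$ be a tip of $T$. Then
\begin{equation}\label{eq:tip}
|\varphi(p)-u_T(p)|\le C\delta\,\|\nabla^2\varphi\|_{L^2(Y)} .
\end{equation}
Indeed, $\varphi-u_T$ and its gradient vanish on the outer half of a radius of the disc $B(p,2\delta)$. For such functions on a disc of fixed size, Poincar\'e's inequality and Sobolev's embedding bound the supremum by the $L^2$ norm of the Hessian. Scaling gives \eqref{eq:tip}.

Second, let $U_\ell$ denote the affine function attached to the star centred at $\ell\in\Lambda$, and let $g=\nabla U_0$. Periodicity of $\varphi-q_A$ requires
\begin{equation}\label{eq:per}
U_\ell(z)-U_0(z)=A\ell\cdot(z-\ell/2)-g\cdot\ell .
\end{equation}
For a given $\beta>0$, let $D_i$ be the value of $U_{\ell_i}-U_0$ at the point $(\frac12+\beta)\ell_i$. Then
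\begin{equation}\label{eq:D}
D_i=\beta\,A\ell_i\cdot\ell_i-g\cdot\ell_i,\qquad D_1+D_2+D_3=\tfrac32\beta\tr A .
\end{equation}
Mechanically, $D_i$ is the moment about that point transmitted across the edge $[0,\ell_i]$. If $A$ is a unit shear, there is a vector $g$, with $|g|\le C\beta$, for which all three moments vanish. When building test functions we always take this $g$, put $U_0(z)=g\cdot z$, and define $U_\ell$ by \eqref{eq:per}.

\subsection{The case of one hole}

Take $\beta=1/4$. The star centred at the origin has the six tips $p_i=\frac34\ell_i$ and $p_i-\ell_i$, and the other stars are its translates. This is a slit version of the known mechanism of rotating triangles \cite{GE,SKZ}.

\begin{proposition}\label{prop:one}
For every $\eta>0$ and all small $\delta$, this family yields an isotropic microstructure with one hole such that, for every unit shear $S$,
\[
Q(I)\ge c\,\delta^{-2}-2,\qquad Q(S)\le2\sqrt3\Bigl(\frac4\pi+\eta\Bigr)\log\frac1\delta+C_\eta .
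\]
\end{proposition}

\begin{proof}
For the minimizer with $A=I$, we have $\|\nabla^2\varphi\|^2_{L^2(Y)}=|Y|(2+Q(I))$. By \eqref{eq:tip} and \eqref{eq:D}, $3/4=D_1+D_2+D_3\le C\delta(2+Q(I))^{1/2}$. This is the first inequality.

Let $A=S$. Then $U_{\ell_i}-U_0=a\cdot(z-p_i)$, where $a=S\ell_i$ is a unit vector. Use polar coordinates $(r,\alpha)$ about $p_i$, with $\alpha=0$ in the direction $\ell_i$, and let $e_\alpha$ be the angular unit vector. Choose a smooth $\pi$-periodic function $k$, vanishing near $0$, such that
\[
\int_0^\pi k\,e_\alpha\,d\alpha=-a,\qquad\int_0^{2\pi}k^2\,d\alpha\le\frac4\pi+\eta .
\]
To find it, approximate in $L^2(0,\pi)$ the profile $-\frac2\pi\,a\cdot e_\alpha$ of Flamant's point-force solution, keeping its two moments. That profile satisfies the first condition, and its square has integral $2/\pi$ over $(0,\pi)$.

Let $W_i=rG(\alpha)$, where $G''+G=k$ and $W_i=a\cdot(z-p_i)$ near $\alpha=0$. Then $\partial_\alpha\nabla W_i=k\,e_\alpha$. Hence $W_i$ vanishes near $\alpha=\pi$ and returns to $a\cdot(z-p_i)$ near $\alpha=2\pi$. Also $|\nabla^2W_i|=|k|/r$.

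By a periodic partition of unity we obtain a function $\varphi$, independent of $\delta$, with the following properties. The difference $\varphi-q_S$ is periodic and smooth away from the tips; $\varphi=U_0+W_i$ near $p_i$; and $\varphi=U_\ell$ near the star centred at $\ell$, tips excluded.

Now multiply $W_i$ by a radial cut-off which vanishes for $r<\delta/4$ and equals $1$ for $r>\delta/2$. The resulting function is admissible, and its energy in $\{r<\delta\}$ is bounded independently of $\delta$. Each of the three points $p_i$ contributes at most $(4/\pi+\eta)\log(1/\delta)+C_\eta$. Since $3/|Y|=2\sqrt3$, the second inequality follows.
\end{proof}

\subsection{The case of many holes}

We now replace the single hinge on each edge by a row of thin bars which share the load. Each bar has a slight kink at its middle, where it is tied to a rod running along the edge. The kink is proportional to the signed distance from a chosen point. Equilibrium of the rod then says exactly that no moment is transmitted about that point. We describe this truss by piecewise affine Airy functions, in the manner of Maxwell.

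\begin{proposition}\label{prop:many}
There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $0<\epsi<1$, some $\Gamma$-invariant microstructure with at most $6n$ holes satisfies, for every unit shear $S$,
\[
Q(I)\ge c\,\epsi^{-2}-2,\qquad Q(S)\le C\,\frac{\log(n/\epsi)}n .
\]
The holes lie within distance $C/n$ of the edges, and the second bound is given by test functions equal to $q_S$ beyond that distance.
\end{proposition}

\begin{proof}
\emph{Step 1: the geometry.} Put
\[
h=1/n,\qquad\beta=h,\qquad x_*=\tfrac12+h,\qquad\delta=\epsi h^4 .
\]
Along the edge $[0,\ell_i]$ use positively oriented Cartesian coordinates in which $\ell_i=(1,0)$. For $4\le k\le n-4$ define
\[
a_k^-=\frac{(-1)^k}4,\qquad a_k^+=a_k^-+h(kh-x_*),
\]
\[
p_k=(kh,0),\qquad p_k^\pm=(kh\pm a_k^\pm h,\ \pm h),\qquad l_k^\pm(x,y)=x-kh-a_k^\pm y .
\]
The function $l_k^\pm$ vanishes at $p_k$ and at $p_k^\pm$.

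For $4\le k\le n-5$ and each sign, the two diagonals of the trapezoid $p_k\,p_{k+1}\,p_{k+1}^\pm\,p_k^\pm$ form a star, which we call the cross $(k,\pm)$. Repeat this on all edges. Join each lattice point to the nearest triple $p_k,p_k^+,p_k^-$ on each of its six edges; this gives a star with $18$ arms. There are $6(n-8)+1$ stars per cell.

For large $n$ one has $|a_k^\pm|\le1/3$. So the trapezoids are uniformly non-degenerate. Seen from either end of their edge, they lie within $16^\circ$ of it. It follows that stars meet only at common tips. Moreover, all arms have length comparable to $h$, arms which meet make an angle at least $c$, and arms which do not meet are at distance at least $ch$.

We write $u_k^\pm$ for the affine function attached to the cross $(k,\pm)$, with the convention $u_3^\pm=U_0$ and $u_{n-4}^\pm=U_{\ell_i}$.

\emph{Step 2: the hydrostatic load.} Consider the minimizer for $A=I$. By \eqref{eq:tip}, the affine functions of two stars differ at a common tip by at most $\omega=C\delta(2+Q(I))^{1/2}$. Put $F_k^\pm=\partial_x(u_k^\pm-u_{k-1}^\pm)$ for $4\le k\le n-4$.

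The affine function $u_k^\pm-u_{k-1}^\pm-F_k^\pm l_k^\pm$ depends on $y$ only, and it is $O(\omega)$ at $p_k$ and $p_k^\pm$. So its coefficients are $O(\omega/h)$. The function $u_k^+-u_k^-$ is $O(\omega)$ at $p_k$ and $p_{k+1}$, and it is zero for $k=3$ and $k=n-4$. So $F_k^+-F_k^-=O(\omega/h)$. Summing over $k$, we find that for both signs the affine function
\[
U_{\ell_i}-U_0-\sum_kF_k^-\,l_k^\pm
\]
has coefficients $O(\omega/h^2)$. Comparing the coefficients of $y$ for the two signs gives
\[
h\sum_kF_k^-(kh-x_*)=O(\omega/h^2).
\]
Evaluating at $(x_*,0)$ then gives $D_i=O(\omega/h^3)$. But $D_1+D_2+D_3=3h$ by \eqref{eq:D}. Hence $\omega\ge ch^4$, which is the bound on $Q(I)$.

\emph{Step 3: affine functions for a shear.} Let $A$ be a unit shear, with entries $A_{11},A_{12}$ in the coordinates of the edge. Take the functions $U_\ell$ of subsection~\ref{sec:stars}. Then $D_i=0$. Since $|g|\le Ch$, the function $U_\ell-q_A$ is $O(h^2)$, with gradient $O(h)$, within distance $Ch$ of $\ell$.

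Given a real parameter $\gamma$, let $w(x)$ be the continuous piecewise affine function with breakpoints $kh$, $4\le k\le n-4$, such that
\[
w=U_0(\cdot,0)\ \text{ for }x\le4h,\qquad w=U_{\ell_i}(\cdot,0)\ \text{ for }x\ge1-4h,
\]
\[
w(kh)=q_A(kh,0)+(-1)^k\gamma h^2\qquad(5\le k\le n-5).
\]
Let $F_k$ be the jump of $w'$ at $kh$. It is an affine function of $\gamma$, and
\[
F_k=A_{11}h-4(-1)^k\gamma h\qquad(6\le k\le n-6).
\]
For the four other indices, $F_k=O(h(1+|\gamma|))$. Define
\begin{equation}\label{eq:uk}
u_k^\pm=U_0+\sum_{j=4}^kF_j\,l_j^\pm\qquad(3\le k\le n-4).
\end{equation}
On the line $y=0$, both functions coincide with the affine piece of $w$ over $[kh,(k+1)h]$. Furthermore,
\[
\partial_y(u_k^--U_0)=-\sum_{j=4}^kF_ja_j^-=\gamma kh+O(h(1+|\gamma|)).
\]
For $k=n-4$ this is an affine function of $\gamma$, with slope $1+O(h)$ and with value $O(h)$ at $\gamma=0$. We can thus choose $\gamma=A_{12}+O(h)$ so that it equals $A_{12}=\partial_y(U_{\ell_i}-U_0)$. Then $u_{n-4}^-=U_{\ell_i}$. Next,
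\[
\partial_y(u_k^+-u_k^-)=h\sum_{j=4}^kF_j(x_*-jh)=O(h).
\]
For $k=n-4$ this equals $hD_i=0$, so that $u_{n-4}^+=U_{\ell_i}$ as well.

We have thus attached an affine function $u_T$ to every star $T$ along the three edges $[0,\ell_i]$. We extend this choice to all stars so that the family $u_T-q_A$ is $\Lambda$-periodic. By \eqref{eq:uk}, the functions of two stars agree at common tips. By the estimates above, $u_T-q_A$ is $O(h^2)$, with gradient $O(h)$, within distance $Ch$ of $T$.

\emph{Step 4: the test function.} Add to $q_A$ a smooth bump of radius $ch$ and height $O(h^2)$ at each tip, in such a way that the resulting function $\psi$ agrees with $u_T$ at the tips of every star $T$. Then $\psi-q_A$ is periodic, and $|\nabla^j(\psi-q_A)|\le Ch^{2-j}$ for $j\le2$.

Let $d_T$ be the distance to the tips of $T$. By Step 1, the stars, tips excluded, have disjoint neighbourhoods of width $ch$ which taper to sectors of a fixed opening at the tips. Take cut-offs adapted to these neighbourhoods, depending only on the angle near each tip. Multiply them by radial cut-offs between the distances $\delta/4$ and $\delta/2$ from the tips. We obtain a periodic family of smooth functions $\chi_T$ with disjoint supports, equal to $1$ near the shortened stars, such that
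\[
\delta/4\le d_T\le Ch,\qquad|\nabla^j\chi_T|\le Cd_T^{-j}\quad(j\le2)\qquad\text{on }\operatorname{supp}\chi_T .
\]
The function
\[
\varphi=\psi+\sum_T\chi_T\,(u_T-\psi)
\]
is admissible for $A$. On $\operatorname{supp}\chi_T$ one has
\[
|u_T-\psi|\le Ch\,d_T,\qquad|\nabla(u_T-\psi)|\le Ch,\qquad|\nabla^2(u_T-\psi)|\le C .
\]
So the Hessian of $\chi_T(u_T-\psi)$ is at most $Ch/d_T$, and its square has integral at most $Ch^2\log(1/\delta)$. There are $O(n)$ stars and bumps per cell. Therefore
\[
Q(A)\le Ch\log(1/\delta)\le C\,\frac{\log(n/\epsi)}n .\qedhere
\]
\end{proof}

\subsection{Proofs of the optimality results}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Suppose that $\nu^H\le-1+\epsi$. Then \eqref{eq:nu} gives $\kappa^H\le\epsi\mu^H\le\epsi\mu$. The right-hand side of \eqref{eq:main} increases with $N$. So, if there are at most $N$ holes,
\begin{equation}\label{eq:L}
L\le\frac\pi{4\sqrt3}\,N\Delta+21\log M+C',
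\end{equation}
where $C'$ denotes constants depending on the solid.

Put $t=E/\mu^H-E/\mu$, so that $t\ge\Delta$. If $Nt\le3L$, then $M\le6N+3L$, and \eqref{eq:L} yields
\[
Nt\ge\frac{4\sqrt3}\pi\bigl(L-21\log(N+L)-C'\bigr).
\]
This also holds if $Nt>3L$, because $4\sqrt3/\pi<3$. For $N=1$ we obtain the lower bound in \eqref{eq:one}. For $N\le\epsi^{-1/30}$ and small $\epsi$, the bracket is at least $L/4$. This gives the lower bound in \eqref{eq:law}, since $\sqrt3/\pi>1/2$.

We turn to the upper bounds. For an isotropic microstructure, \eqref{eq:moduli} and \eqref{eq:nu} give
\[
t=Q(S),\qquad1+\nu^H\le\frac{2\,(4+Q(S))}{Q(I)} .
\]
In Proposition~\ref{prop:one} take $\delta=\sqrt\epsi/L$. Then $1+\nu^H\le C_\eta\,\epsi/L\le\epsi$ for small $\epsi$, and
\[
t\le\bigl(\sqrt3\,(4/\pi+\eta)+o(1)\bigr)L .
\]
As $\eta$ is arbitrary, \eqref{eq:one} is proven. This also gives the upper bound in \eqref{eq:law} when $N<6n_0$.

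When $N\ge6n_0$, use Proposition~\ref{prop:many} with $n=\lfloor N/6\rfloor$. For small $\epsi$ one has $1+\nu^H\le C\epsi^2L\le\epsi$. Since $\log n\le L$, one also has $t\le CL/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
The function $\HS$ is increasing. So the constraints imply
\[
\Delta\le\frac E{\mu_0}-\frac E{\HS(\theta_0)},\qquad M\le N\Bigl(2+\frac E{\mu_0}\Bigr),
\]
and the lower bound follows from \eqref{eq:L}.

For the upper bound, choose $\theta_1>0$ and $\eta>0$ such that
\[
\theta_1+\eta\le\theta_0,\qquad\frac E{\HS(\theta_1)}+2\eta\le\frac E{\mu_0}.
\]
Let $O$ be the union of the two open triangles with base $[0,\ell_1]$ whose apexes are the centres of the adjacent lattice triangles. The images of $O$ under $\Gamma$ are disjoint, avoid the edges, and cover almost all of the plane.

Lemma~\ref{lem:lam}, applied to $O$, $\theta_1$ and $\eta$, provides finitely many discs and a function $P$. We transport both by $\Gamma$; under a rotation through $\alpha$, the function $P$ is replaced by $e^{2i\alpha}P(e^{-i\alpha}z)$. The discs and the supports so obtained do not depend on $\epsi$, and they stay at a positive distance from the edges.

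Now apply Proposition~\ref{prop:many} with $n=\lceil KL\rceil$. We fix $K$, depending on $\eta$, so large that the bound on $Q(S)$ is at most $\eta$ for small $\epsi$. For small $\epsi$, the $C/n$-neighbourhood of the edges meets neither the discs nor the supports. We add the discs to the holes. We also add the real and imaginary parts of the transported functions $P$ to the test functions for $S_1$ and $S_2$.

The new microstructure is $\Gamma$-invariant, hence isotropic, and it has $O(L)$ holes. It satisfies
\[
\theta\le\theta_1+\eta\le\theta_0,\qquad\frac E{\mu^H}\le\frac E{\HS(\theta_1)}+2\eta\le\frac E{\mu_0}.
\]
Adding holes does not decrease $Q(I)$. So \eqref{eq:nu} gives $1+\nu^H\le2E/(\mu_0Q(I))=O(\epsi^2)$, which is less than $\epsi$ for small $\epsi$.
\end{proof}

\section{Conclusions and future development}
\label{sec:concl}

The degeneration noticed in \cite{BLT} does not depend on the optimization method. Along any sequence of patterns with a bounded number of holes and $\nu^H\to-1$, the shear modulus tends to zero. The best possible rate is $1/\log(1/(1+\nu^H))$. With one hole, the six-armed slit on the hexagonal lattice is optimal to leading order. By Remark~\ref{rem:square}, one hole in a square cell reaches asymptotically at most $\sqrt3/2$ of that stiffness. An algorithm which is to keep the shear modulus above a fixed level must create holes, in a number at least proportional to $\log(1/\epsi)$.

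These statements concern linear elasticity and the limit $\epsi\to0$. The prefactor in \eqref{eq:main} is too crude to give numerical information at values such as $\nu^H=-0.9$.

Several questions are left open. For $N\ge2$ we have found the order of $\mathcal L(N,\epsi)$ but not its leading constant. We have not determined its order when $N$ exceeds $\epsi^{-1/30}$, nor the best constant in Theorem~\ref{th:count}. The proof of Theorem~\ref{th:main} is two-dimensional, and it remains to be seen which measure of complexity plays the role of $N$ in space.

\appendix

\section{Univalent functions and planar lattices}
\label{app:classical}

The first result below can be found in \cite[Section~1.3]{Pom}.

\begin{theorem}[Koebe]\label{th:koebe}
Let $f$ be injective and holomorphic in the disc of radius $R$ about $\zeta_0$, and let $w=|f'(\zeta_0)|$. The image of $f$ contains the disc of radius $Rw/4$ about $f(\zeta_0)$. If $|\zeta-\zeta_0|=uR$ with $u<1$, then
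\[
|f(\zeta)-f(\zeta_0)|\le\frac{Rw\,u}{(1-u)^2}.
\]
If $u\le1/2$, then $cw\le|f'(\zeta)|\le Cw$ and $|f''(\zeta)|\le Cw/R$.
\end{theorem}

The second is the value of Hermite's constant in the plane \cite[Chapter~II]{Cas}.

\begin{theorem}\label{th:hermite}
Let $B$ be a positive definite symmetric $2\times2$ matrix, and let $\Lambda$ be a lattice whose cell has area $1$. Then some primitive $\ell\in\Lambda$ satisfies
\[
B\ell\cdot\ell\le\frac2{\sqrt3}\sqrt{\det B}\le\frac{\tr B}{\sqrt3}.
\]
\end{theorem}

\section{Laminates with finitely many holes}
\label{app:lam}

Sequential laminates attain the Hashin--Shtrikman bound \cite{FM}. We recall the construction, because we need it with finitely many compact holes and compactly supported correctors.

\begin{lemma}\label{lem:lam}
Let $O\subset\RR^2$ be bounded and open, $0<\theta<1$ and $\eta>0$. There are finitely many disjoint closed discs in $O$, of total area at least $(1-\theta-\eta)|O|$, and a complex function $P\in H^2$ with compact support in $O$, such that $z^2/2+P$ is affine on each disc and
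\[
\frac12\int_O|\nabla^2P|^2\le\Bigl(\frac{8(1-\theta)}\theta+\eta\Bigr)|O| .
\]
\end{lemma}

\begin{proof}
Represent the Hessian of a complex function $\Phi$ by the triple $(\Phi_{zz},\Phi_{z\bar z},\Phi_{\bar z\bar z})$. For $j=1,2,3$, let $e_j=(1,e^{2\pi ij/3},e^{4\pi ij/3})$. The complex multiples of $e_j$ are the Hessians of the quadratic functions of one suitable real coordinate. For $0\le j\le3$ put
\[
X_j=(1,0,0)-\tfrac13(e_1+\dots+e_j),\qquad s_j=\frac{1-\theta}{1-\theta(1-j/3)} .
\]
Then $X_3=0$, $s_0=1$ and $s_3=1-\theta$. With $\alpha_j=s_j/s_{j-1}\in(0,1)$, define $X_j'$ by
\[
X_{j-1}=\alpha_jX_j+(1-\alpha_j)X_j' .
\]
The difference $X_j'-X_j$ is a multiple of $e_j$, and the first entry of $X_j'$ is $1/\theta$.

Start from $\Phi=z^2/2$, whose Hessian is $X_0$. At step $j$, work in the open set where the previous step produced the Hessian $X_{j-1}$. There, add to $\Phi$ a rapidly oscillating, piecewise quadratic $C^1$ function of one coordinate, multiplied by a cut-off. In this way the Hessian becomes $X_j$ and $X_j'$ on open subsets whose proportions are as close as we wish to $\alpha_j$ and $1-\alpha_j$. On the remainder, it is bounded by a constant depending only on $\theta$.

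After three steps, $\Phi=z^2/2+P$ has zero Hessian on an open set of proportion close to $1-\theta$, and $\Phi_{zz}=1/\theta$ on a set of proportion close to $\theta$. Hence $\frac12\int|\nabla^2P|^2=8\int|P_{zz}|^2$ is as close as we wish to
\[
8\Bigl[(1-\theta)+\theta\Bigl(\frac1\theta-1\Bigr)^2\Bigr]|O|=\frac{8(1-\theta)}\theta\,|O| .
\]
By Vitali's covering theorem, finitely many disjoint closed discs fill all but an arbitrarily small part of the open set where the Hessian vanishes.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLT}
C.~Barbarosie, S.~Lopes, A.-M.~Toader, \emph{A gradient-type algorithm for constrained optimization with applications to multi-objective optimization of auxetic materials}, arXiv:1711.04863, 2017.

\bibitem{Bog}
P.~Bogdan, \emph{On fourteen problems in the theory of composites}, arXiv:2611.29402, 2026.

\bibitem{CLM}
A.V.~Cherkaev, K.A.~Lurie, G.W.~Milton, \emph{Invariant properties of the stress in plane elasticity and equivalence classes of composites}, Proceedings of the Royal Society of London A, \textbf{438}, 519--529, 1992.

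\bibitem{Has}
Z.~Hashin, \emph{On elastic behaviour of fibre reinforced materials of arbitrary transverse phase geometry}, Journal of the Mechanics and Physics of Solids, \textbf{13}, 119--134, 1965.

\bibitem{MBH}
G.W.~Milton, M.~Briane, D.~Harutyunyan, \emph{On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials}, Mathematics and Mechanics of Complex Systems, \textbf{5}, 41--94, 2017.

\bibitem{Sve}
V.~\v Sver\'ak, \emph{On optimal shape design}, Journal de Math\'ematiques Pures et Appliqu\'ees, \textbf{72}, 537--551, 1993.

\bibitem{Cha}
A.~Chambolle, \emph{A density result in two-dimensional linearized elasticity, and applications}, Archive for Rational Mechanics and Analysis, \textbf{167}, 211--233, 2003.

\bibitem{GT}
L.V.~Gibiansky, S.~Torquato, \emph{Bounds on the effective moduli of cracked materials}, Journal of the Mechanics and Physics of Solids, \textbf{44}, 233--242, 1996.

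\bibitem{AN}
G.~Alessandrini, V.~Nesi, \emph{Univalent $\sigma$-harmonic mappings}, Archive for Rational Mechanics and Analysis, \textbf{158}, 155--171, 2001.

\bibitem{Ahl}
L.V.~Ahlfors, \emph{Conformal Invariants}, McGraw-Hill, 1973.

\bibitem{Mil92}
G.W.~Milton, \emph{Composite materials with Poisson's ratios close to $-1$}, Journal of the Mechanics and Physics of Solids, \textbf{40}, 1105--1137, 1992.

\bibitem{Mil21}
G.W.~Milton, \emph{Some open problems in the theory of composites}, Philosophical Transactions of the Royal Society A, \textbf{379}, 20200115, 2021.

\bibitem{Chen}
C.-T.~Chen, \emph{A hinged honeycomb with zero bulk modulus retaining more than four-fifths of its constituent's shear modulus}, arXiv:2610.11280, 2026.

\bibitem{Disks}
\emph{A honeycomb with rotating disks that approaches its constituent's full shear modulus at zero bulk modulus}, preprint, arXiv:2612.50202.

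\bibitem{GE}
J.N.~Grima, K.E.~Evans, \emph{Auxetic behavior from rotating triangles}, Journal of Materials Science, \textbf{41}, 3193--3196, 2006.

\bibitem{SKZ}
S.~Shan, S.H.~Kang, Z.~Zhao, L.~Fang, K.~Bertoldi, \emph{Design of planar isotropic negative Poisson's ratio structures}, Extreme Mechanics Letters, \textbf{4}, 96--102, 2015.

\bibitem{Pom}
Ch.~Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.

\bibitem{Cas}
J.W.S.~Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{FM}
G.A.~Francfort, F.~Murat, \emph{Homogenization and optimal bounds in linear elasticity}, Archive for Rational Mechanics and Analysis, \textbf{94}, 307--334, 1986.

\end{thebibliography}

\end{document}
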